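\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ext}{\mathrm{ext}}

\title{Bid Withdrawal with Complement-Free Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auction is {\em false-name-proof with withdrawal (FNPW)} if no bidder gains by entering under several names and abandoning some of them after seeing the outcome. For unit-demand bidders, VCG is FNPW and efficient. The known inefficiency of FNPW auctions comes from bidders who view items as complements. We ask how much efficiency is recovered when complements are excluded, and show that the answer is very little. For $m$ items and subadditive or XOS bidders, the best worst-case efficiency ratio of a lottery over anonymous deterministic FNPW mechanisms is $2^{\Theta(\sqrt{\log m})}/m$. Without randomization it is $O(\log^4 m/m)$. For every fixed $\epsilon>0$, both statements remain true when all valuations are within a factor $1+\epsilon$ of unit-demand.
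\end{abstract}

\section{Introduction}

A participant in an online auction can open many accounts, and she can walk away from any of them. Yokoo {\em et al.}~\cite{YSM04} called a mechanism {\em false-name-proof (FNP)} if bidding truthfully from one account is optimal despite the first ability. Guo and Conitzer~\cite{GC} added the second ability and called the resulting condition {\em false-name-proofness with withdrawal (FNPW)}.

Their paper has two contrasting results on efficiency. The VCG mechanism is FNPW whenever the optimal welfare of every group of bidders is a submodular function of the items. This covers unit-demand bidders, for whom withdrawal therefore costs nothing. For general valuations, a deterministic FNPW mechanism satisfying some additional axioms guarantees at most $1/m$ of the optimal welfare. The Set mechanism, which sells all $m$ items together in a second-price auction, already achieves this.

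The proof of the negative result uses a bidder who wants all the items or nothing. The experiments in~\cite{GC} also point to complementarity as the source of the loss: the mechanisms proposed there do well on substitutes and badly on complements. So it is natural to ask what FNPW mechanisms can guarantee for {\em complement-free} (subadditive) bidders. One might hope for a constant fraction of the optimum, at least when the valuations are nearly unit-demand. The following example shows what stands in the way.

\begin{example}\label{ex}
There are $q^2$ target items $a_{xy}$, where $x,y\in\{1,\ldots,q\}$ and $q\ge2$. For $j=1,2$, there are also $2q$ auxiliary items $c^j_x,d^j_y$. Agent $j$ values a nonempty bundle at $11$ if it contains some triple $\{a_{xy},c^j_x,d^j_y\}$, and at $10$ otherwise. Each auxiliary item has one further bidder, who wants only that item and values it at $2$. All these valuations are subadditive. The optimal welfare is $8q+20$, and VCG offers any one target to a newcomer for free.

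Now remove the four bidders on $c^1_x,d^1_y,c^2_x,d^2_y$. Agents $1$ and $2$ then compete for $a_{xy}$, and its VCG price becomes $1$. Under an FNPW mechanism, adding bids cannot lower a price, since the newcomer could add those bids herself and withdraw them later. Hence an FNPW mechanism that charges VCG prices in the $q^2$ smaller profiles must charge at least $1$ for {\em every} target in the full profile. Bids worth $O(q)$ have shut out newcomers worth nearly $q^2$.
\end{example}

A mechanism need not charge VCG prices, and it can use randomization to hide which items are for sale. We show that a recursive version of the example defeats every lottery over deterministic FNPW mechanisms. We also construct a mechanism showing that the factor lost in the recursion is unavoidable.

\section{Related Research and Contributions}

Let $\V_\epsilon$ be the class of XOS valuations that are within a factor $1+\epsilon$ of a unit-demand valuation. Throughout, mechanisms are anonymous, individually rational and pay-only, and a {\em randomized FNPW mechanism} is a lottery over deterministic FNPW mechanisms. Section~\ref{sec:form} gives the definitions.

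\begin{theorem}\label{th:main}
Fix $\epsilon\in(0,1/2]$. Consider any type space that contains $\V_\epsilon$ and consists of subadditive valuations. The best worst-case efficiency ratio of a randomized FNPW mechanism on this type space is $2^{\Theta(\sqrt{\log m})}/m$.
\end{theorem}

The two halves are Theorems~\ref{th:rand} and~\ref{th:mech}. We also determine the deterministic ratio up to polylogarithmic factors, and the dependence of the randomized ratio on $\epsilon$ up to a factor $m^{o(1)}$. Table~\ref{tab} lists the bounds.

\begin{table}[h]
\centering
\caption{Best worst-case efficiency ratio of FNPW mechanisms}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Type space & Mechanisms & Ratio & Source\\
\hline
unit-demand & deterministic & $1$ & \cite{GC}\\
$\V_\epsilon$ (fixed $\epsilon$), XOS, subadditive & deterministic & $1/m$ to $O(\log^4m/m)$ & Set, Thm.~\ref{th:det}\\
$\V_\epsilon$ (fixed $\epsilon$), XOS, subadditive & randomized & $2^{\Theta(\sqrt{\log m})}/m$ & Thm.~\ref{th:main}\\
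$\V_\epsilon$, $1/m\le\epsilon\le1/2$ & randomized & $m^{\pm o(1)}/(\epsilon m)$ & Thm.~\ref{th:rand}, Prop.~\ref{prop:eps}\\
\hline
\end{tabular}
\end{table}

The closest earlier bounds are $2/(m+1)$ for FNP mechanisms, due to Iwasaki {\em et al.}~\cite{Iwa}, and $1/m$ for FNPW mechanisms~\cite{GC}. Both concern deterministic, symmetric mechanisms that satisfy independence of irrelevant goods, and both use bids that are not subadditive. For complement-free bidders, Lehmann {\em et al.}~\cite{LLN} showed that VCG is FNP under gross substitutes but can be manipulated when the bidders are merely submodular. That result is about VCG alone. We know of no earlier bound on the ratio of arbitrary FNPW mechanisms for subadditive bidders, and of no FNPW guarantee for them that is asymptotically better than $1/m$.

Alkalay-Houlihan and Vetta~\cite{AV} give up dominant strategies and bound the equilibrium welfare of VCG under false-name bidding, for nearly submodular valuations. Roughgarden {\em et al.}~\cite{RTV} use the same notion of closeness as we do, and show that small perturbations of gross substitutes can make welfare maximization hard with value queries. Our bounds involve no computational restriction.

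Several ingredients are borrowed. We use the price representation of Yokoo~\cite{Yok}, and the observation of~\cite{GC} that FNPW prices increase with the set of agents. Immorlica {\em et al.}~\cite{IMM} exploited a similar monotonicity with random instances, in cost sharing. Reserve prices that deter the splitting of bids appear in the LDS~\cite{YSM01} and ARP~\cite{Iwa} mechanisms. Selling the parts of a random partition goes back to Holzman {\em et al.}~\cite{HKMT}. Choosing between the grand bundle and a matching, for subadditive bidders, is due to Dobzinski {\em et al.}~\cite{DNS}.

\section{Formalization}\label{sec:form}

We use the following notation. Logarithms are to base $2$.

\begin{itemize}
\item $G$ is the set of $m$ items. A {\em type} is a monotone valuation $v:2^G\to[0,\infty)$ with $v(\emptyset)=0$. Utilities are quasi-linear.
\item A {\em profile} is a finite multiset of types, of any size. We add and remove bids with $+$ and $-$.
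\item $\OPT(O)$ is the optimal welfare of profile $O$, and $V(O)=\max_{v\in O}v(G)$, with $V(\emptyset)=0$. Note that $\OPT(O)\le mV(O)$.
\item $s(e,x)$ is the {\em single-item bid} with value $x$ for bundles containing $e$, and $0$ for other bundles.
\end{itemize}

A valuation is {\em subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is {\em XOS} if it is a maximum of additive valuations, and {\em unit-demand} if $v(S)=\max_{e\in S}v(\{e\})$. Each of these classes contains the next. The class $\V_\epsilon$ consists of the XOS valuations $v$ with $v'\le v\le(1+\epsilon)v'$ for some unit-demand $v'$.

A deterministic mechanism on a type space $\V$ gives the bids of each profile disjoint bundles and charges them payments. We require:

\begin{itemize}
\item {\em Pay-only and individual rationality:} payments and truthful utilities are nonnegative.
\item {\em Anonymity:} a truthful agent's utility $u(v,O)$ depends only on her type $v$ and the profile $O$ of the other bids. Ties may be broken in any way.
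\end{itemize}

We do not assume symmetry over items, consumer sovereignty, or independence of irrelevant goods.

\begin{definition} {\bf FNPW~\cite{GC}.}
Suppose an agent of type $v$ who faces $O$ submits finitely many bids from $\V$ and keeps a subset $Y$ of them. Let $B_i$ and $p_i$ be the bundle and payment of bid $i$. The mechanism is FNPW if we always have
\[u(v,O)\ge v\Big(\bigcup_{i\in Y}B_i\Big)-\sum_{i\in Y}p_i .\]
\end{definition}

A randomized FNPW mechanism draws a deterministic FNPW mechanism independently of the bids. Its {\em worst-case efficiency ratio} is the infimum, over profiles with $\OPT>0$, of its expected welfare divided by $\OPT$. The Set mechanism is FNPW~\cite{GC} and has welfare $V(O)$.

FNPW includes strategy-proofness, so a deterministic FNPW mechanism is described by prices~\cite{Yok}. All our type spaces contain the zero valuation, and we put
\[\chi(S,O)=\sup_{v\in\V}\{v(S)-u(v,O)\}\in[0,\infty].\]
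This is monotone in $S$ and vanishes at $S=\emptyset$. By strategy-proofness, an agent facing $O$ pays $\chi(B,O)$ for her bundle $B$, and $B$ maximizes $v(S)-\chi(S,O)$. We write $\chi(e,O)$ for $\chi(\{e\},O)$.

\begin{lemma}\label{lem:item}
Consider a deterministic FNPW mechanism whose type space contains all single-item bids.
\begin{itemize}
\item[(i)] A bid $s(e,x)$ facing $O$ receives $e$ and pays $\chi(e,O)$ if $\chi(e,O)<x$. It does not receive $e$ if $\chi(e,O)>x$.
\item[(ii)] If $O\subseteq O'$, then $\chi(e,O)\le\chi(e,O')$.
\item[(iii)] If $s(e,x)\in O$, then $\chi(e,O)\ge x$.
\end{itemize}
\end{lemma}

Proofs are in the appendix.

\section{Worst-Case Efficiency Ratio without Complements}\label{sec:upper}

In this section, $0<\epsilon\le1/2$ and the type space contains $\V_\epsilon$.

\subsection{Raising many prices with few bids}

We begin with a random version of Example~\ref{ex}.

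\begin{definition} {\bf Round.}
The parameters are a nonempty set $U\subseteq G$, a price $\eta>0$, and positive integers $t,M,r$. Put $\Lambda=(t+2)\eta$ and $\beta=\max\{t,1/\epsilon\}$. All the following random choices are independent.
\begin{itemize}
\item Each $a\in U$ gets a uniform {\em label} $\lambda(a)\in\{1,\ldots,M\}^t$.
\item For $j\in\{1,2\}$, $1\le p\le t$ and $1\le x\le M$, the {\em cell} $C^j_{p,x}$ is a list of $r$ independent uniform items of $U$.
\item A {\em key} for $j$ is a set $\{a,c_1,\ldots,c_t\}$ with $a\in U$ and $c_p\in C^j_{p,\lambda_p(a)}$ for all $p$. The {\em key bid} $w_j$ values a nonempty bundle at $(\beta+1)\Lambda$ if it contains a key for $j$, and at $\beta\Lambda$ otherwise.
\end{itemize}
The round is the profile consisting of $w_1$, $w_2$, and one {\em blocker} $s(c,\Lambda)$ for each entry $c$ of each cell.
\end{definition}

A round has $2tMr$ blockers. To see that $w_j$ is XOS, take for each item the additive valuation that puts $\beta\Lambda$ on that item, and for each key the one that spreads $(\beta+1)\Lambda$ evenly over the key. The latter gives a proper subset of the key at most $\frac{t}{t+1}(\beta+1)\Lambda\le\beta\Lambda$, so the maximum of these valuations is $w_j$. Since $\beta\ge1/\epsilon$, we have $w_j\in\V_\epsilon$.

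For a given deterministic FNPW mechanism and set $U$, let
\[A(x,O)=\{e\in U:\chi(e,O)\le x\}\]
be the set of items available at price $x$. It can only shrink as bids are added.

\begin{lemma}\label{lem:round}
Let $O$ be any profile, and put $A=A(\eta,O)$ and $A^+=A(\Lambda,O)$. Suppose that
\[M^t\ge4|A^+|\qquad\text{and}\qquad 2t\,(1-|A|/|U|)^r\le1/4 .\]
Then a round $R$ satisfies
\[\E\,|A(\eta,O+R)|\le\Big(1-\frac1{4(t+1)}\Big)|A| .\]
\end{lemma}

The reason is that if few prices rose, each key bidder could assemble a key cheaply under false names. The mechanism would then have to sell each of them a key. By deleting suitable blockers, we can force the two keys to share an item.

\subsection{Deterministic mechanisms}

Against a deterministic mechanism we know which items are available. We can therefore use cells with one entry and binary labels of logarithmic length.

\begin{theorem}\label{th:det}
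On a type space containing $\V_\epsilon$, every deterministic FNPW mechanism has worst-case efficiency ratio $O(\log^4m/(\epsilon m))$.
\end{theorem}

\subsection{Randomized mechanisms}

A randomized mechanism may offer only a small hidden set of items. Cells must then be long enough to meet that set, so there are many blockers, and another realization of the mechanism could obtain high welfare by serving them. We respond by pricing the blockers out as well, with a smaller set of blockers of higher value. At each step of this recursion, our bound on the number of blockers falls by a factor of about $2^{\sqrt{\log m}}$ and their value rises by a factor of $4$.

\begin{theorem}\label{th:rand}
On a type space containing $\V_\epsilon$, every randomized FNPW mechanism has worst-case efficiency ratio at most $2^{(6+o(1))\sqrt{\log m}}/(\epsilon m)$. This holds even on profiles in which all but $O(\log^{3.5}m)$ bids are single-item bids.
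\end{theorem}

\section{Graded Lots Mechanism}\label{sec:mech}

We group some of the items into {\em lots} and run VCG, with reserve prices, as if each bidder wanted one lot. The danger is a bidder who wants two lots, since she could buy them under two names. To remove this wish, we offer lots at several levels. A lot at the next level has only twice the reserve price, but it is typically larger than all the lower lots together. If the bids show that this device may fail, we raise all prices to a prohibitive level.

\subsection{The auction for fixed lots}

Fix positive integers $D$ and $\kappa$, and put $P=2^D$. Fix a family $\B$ of pairwise disjoint, possibly empty lots, each with a {\em level} in $\{0,\ldots,D-1\}$. Let $F_\ell$ be the union of the lots of level at most $\ell$. Finally, fix a real number $\xi$, which determines the {\em grid} $\{2^\xi P^z:z\in\mathbb Z\}$.

If $V(O)>0$, the {\em base} of $O$ is the grid point $\rho$ with $\rho<V(O)\le P\rho$. Given a base $\rho$, a lot $b$ of level $\ell$ has reserve price $\rho_b=2^\ell\rho$.

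\begin{definition} {\bf Large, regular, calm.}
Given a base $\rho$, a type $v$ is {\em $\ell$-large} if $v(F_\ell)>2^{\max\{\ell,1\}}\rho$. It is {\em large} if it is $\ell$-large for some $\ell$. It is {\em regular} if the following hold for every $\ell$ for which it is $\ell$-large:
\begin{itemize}
\item[(a)] If $\ell\ge1$, then $v(b\cup F_{\ell-1})\le v(b)+\rho$ for every lot $b$ of level $\ell$.
\item[(b)] If $\ell\le D-2$, then more than $\kappa$ lots $b$ of level $\ell+1$ satisfy $v(b)\ge v(F_\ell)$.
\end{itemize}
A profile is {\em calm} if, with respect to its own base, all its bids are regular and at most $\kappa$ are large.
\end{definition}

A subprofile of a calm profile is calm if it has the same base. For $T\subseteq\B$, let $W(T,O)$ be the maximum weight of a matching between the bids in $O$ and the lots in $T$, where the pair $(v,b)$ has weight $v(b)-\rho_b$. Matchings use only pairs of positive weight. Put
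\[\ext(T,O)=W(\B,O)-W(\B-T,O),\qquad \pi(T,O)=\sum_{b\in T}\rho_b+\ext(T,O).\]

\begin{definition} {\bf Lot prices.}
The price $\chi(S,O)$ is $0$ if $S=\emptyset$ or $V(O)=0$. Otherwise, let $\rho$ be the base of $O$.
\begin{itemize}
\item If $O$ is calm and $S\subseteq F_{D-1}$, then $\chi(S,O)=\min\{P\rho,\pi(T,O)\}$, where $T$ is the set of lots that meet $S$.
\item In all other cases, $\chi(S,O)=P\rho$.
\end{itemize}
\end{definition}

Against a profile with base $\rho$, every nonempty bundle thus costs between $\rho$ and $P\rho$. The next lemma says that a regular bidder needs at most one lot.

\begin{lemma}\label{lem:one}
Let $O$ be calm with base $\rho$. Let $v$ be regular with respect to $\rho$, with $v(G)\le P\rho$. Then for every $S\subseteq G$,
\[v(S)-\chi(S,O)\le\max\Big\{0,\ \max_{b\in\B}\{v(b)-\pi(\{b\},O)\}\Big\}.\]
\end{lemma}

\begin{proposition}\label{prop:fnpw}
In every profile of monotone valuations, the agents can be given disjoint bundles that are optimal for them at the lot prices, in such a way that the resulting mechanism is FNPW.
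\end{proposition}

\subsection{Choosing the lots}

Let $D=\lfloor\sqrt{(\log m)/226}\rfloor$, and assume that $m$ is large enough that $D\ge11$. Then $P\ge16D^2$. Put
\[k=P^3,\quad \kappa=P^4,\quad Q=P^9,\quad H=P^{15},\quad \Delta=P^{25},\quad d_\tau=\Delta^{\tau-9D}\ \ (0\le\tau\le9D).\]

\begin{definition} {\bf Graded lots mechanism.}
With probability $1/2$, run the Set mechanism. Otherwise, do the following.
\begin{itemize}
\item Choose $\sigma\in\{0,\ldots,8D-1\}$, $\xi\in\{0,\frac12,1,\ldots,D-\frac12\}$, and $h_0,\ldots,h_{D-1}\in\{1,\ldots,H\}$, uniformly and independently. Put $q_\ell=h_\ell d_{\sigma+\ell}$.
\item Create $Q$ lots at each level. Each item independently joins at most one lot. It joins any given lot of level $\ell$ with probability $q_\ell$.
\item Run the auction of Proposition~\ref{prop:fnpw}.
\end{itemize}
\end{definition}

The second step is well defined, because an item lands in $F_\ell$ with probability
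\begin{equation}\label{eq:dens}
Q(q_0+\cdots+q_\ell)\le2QH\,d_{\sigma+\ell}\le d_{\sigma+\ell+1}\le1 .
\end{equation}

\begin{theorem}\label{th:mech}
The graded lots mechanism is a randomized FNPW mechanism for arbitrary monotone valuations. On every subadditive profile, its expected welfare is at least $2^{D-3}\,\OPT/m$. For all sufficiently large $m$, this is at least $2^{\sqrt{\log m}/16}\,\OPT/m$.
\end{theorem}

When $\epsilon$ shrinks with $m$, a version of the auction with one level nearly matches Theorem~\ref{th:rand}.

\begin{proposition}\label{prop:eps}
For $1/m\le\epsilon\le1/2$, there is a randomized FNPW mechanism on $\V_\epsilon$ with worst-case efficiency ratio $\Omega(1/(\epsilon m\log m))$.
\end{proposition}

\section{Conclusion}

Excluding complements does little for the worst-case efficiency of FNPW auctions. For subadditive bidders, lotteries over FNPW mechanisms improve on the Set mechanism by a factor of $2^{\Theta(\sqrt{\log m})}$. On $\V_\epsilon$, a constant ratio requires $\epsilon\le m^{-1+o(1)}$. Our mechanism is an asymptotic construction, and we have optimized neither its constants nor its running time.

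Two cases are not settled here. Key bids are XOS but in general not submodular, so our upper bounds do not apply to the class of submodular valuations. They also do not apply to mechanisms that are FNPW only in expectation.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:item}]
Part (i) holds because the bid receives an optimal bundle and prices are monotone in the bundle.

For (ii), suppose $\chi(e,O')<x<\chi(e,O)$. An agent of type $s(e,x)$ facing $O$ has truthful utility $0$. If she also submits the bids in $O'-O$ and withdraws them, her utility is positive. This contradicts FNPW.

For (iii), suppose $\chi(e,\{s(e,x)\})<x$. In the profile consisting of two copies of $s(e,x)$, both would receive $e$. So this price is at least $x$, and (ii) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The second hypothesis implies $A\ne\emptyset$. Draw $a$ uniformly from $A$, independently of the round, and put $\delta=\Pr[\chi(a,O+R)>\eta]$. By Lemma~\ref{lem:item}(ii), $\E|A(\eta,O+R)|=(1-\delta)|A|$. Assume for contradiction that $\delta<\frac1{4(t+1)}$.

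Call the $2t$ cells $C^j_{p,\lambda_p(a)}$ {\em selected}. For $j=1,2$, let $\Gamma_j$ be $O+R$ without $w_j$ and without the blockers of $j$'s selected cells. Let $E_j$ be the event that each of $j$'s selected cells has an entry in $A$. On this event, let $e^j_p$ be the first such entry of $C^j_{p,\lambda_p(a)}$ for $1\le p\le t$, and put $e^j_0=a$. Write $s^j_p=s(e^j_p,\Lambda)$.

{\em Step 1: conditional on $E_j$, the items $e^j_0,\ldots,e^j_t$ are independent and uniform on $A$, and independent of $\Gamma_j$.}
Condition on $a$, the labels, and the cells of the other key bidder. Then $j$'s selected cells are $t$ independent uniform lists, and the entries of her other cells are $t(M-1)r$ further independent uniform items. This joint law does not depend on what we conditioned on. Moreover, $a$ is independent of the labels and of the other bidder's cells. The profile $\Gamma_j$ is determined by the labels, the other bidder's cells, and the multiset of entries of $j$'s unselected cells. Hence $a$, $j$'s selected cells, and $\Gamma_j$ are mutually independent, and the claim follows.

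{\em Step 2: a favorable outcome exists.}
For $0\le p\le t$, let $Z_{j,p}$ be the event that $E_j$ holds and
\[\chi\Big(e^j_p,\ \Gamma_j+\sum_{p'\ne p}s^j_{p'}\Big)>\eta .\]
By Step 1, $\Pr[Z_{j,p}]$ does not depend on $p$. For $p=0$, the displayed profile is contained in $O+R$, because $s^j_1,\ldots,s^j_t$ are blockers of $j$'s selected cells. Therefore $\Pr[Z_{j,p}]\le\delta$ for all $j$ and $p$.

By the second hypothesis, the probability that $E_1$ or $E_2$ fails is at most $1/4$. By the first, the probability that another item of $A^+$ has the same label as $a$ is at most $1/4$. Since $2(t+1)\delta<1/2$, we can fix an outcome in which $E_1$ and $E_2$ hold, no $Z_{j,p}$ occurs, and $a$ is the only item of $A^+$ with label $\lambda(a)$.

{\em Step 3: item $a$ is sold twice.}
Let $N$ be $O+R$ without the blockers of all $2t$ selected cells. In $N$, the agent of type $w_j$ faces $N-w_j\subseteq\Gamma_j$. She could submit $s^j_0,\ldots,s^j_t$ together with the bids in $\Gamma_j-(N-w_j)$, and withdraw the latter. Since no $Z_{j,p}$ occurs, each $s^j_p$ would receive $e^j_p$ and pay at most $\eta$. These items form a key for $j$. By FNPW, her truthful utility in $N$ is at least
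\[(\beta+1)\Lambda-(t+1)\eta>\beta\Lambda .\]
So her bundle in $N$ contains some key $\{a',c_1,\ldots,c_t\}$, with $c_p\in C^j_{p,\lambda_p(a')}$, and costs at most $(t+1)\eta<\Lambda$. Every item $e$ of this bundle then has $\chi(e,N-w_j)<\Lambda$.

The blockers of all unselected cells are in $N-w_j$. By Lemma~\ref{lem:item}(iii), no $c_p$ lies in an unselected cell, and so $\lambda(a')=\lambda(a)$. By Lemma~\ref{lem:item}(ii), $a'\in A^+$. Hence $a'=a$. This holds for both $j=1$ and $j=2$, contradicting the disjointness of their bundles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Take $\eta=1$, $t=\lceil\log m\rceil+2$, $M=2$ and $r=1$. Start from $O=\emptyset$. As long as $U=\{e\in G:\chi(e,O)\le1\}$ is nonempty, Lemma~\ref{lem:round} applies with $A=A^+=U$. Add to $O$ a realization of the round that reduces the number of items of price at most $1$ to at most $(1-\frac1{4(t+1)})|U|$. Since $m\exp(-t)<1$, every item has price above $1$ after at most $4t(t+1)$ rounds.

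The values $v(G)$ of the bids in one round sum to $(4t+2\beta+2)(t+2)=O(t^2/\epsilon)$. Hence $\OPT(O)=O(t^4/\epsilon)$. Now add $s(e,1)$ for every $e\in G$. By Lemma~\ref{lem:item}, none of these bids receives its item. The welfare is $O(t^4/\epsilon)$, while the optimum is at least $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rand}]
We construct a finitely supported distribution over profiles $N$, each with $\OPT(N)\ge m$, on which every deterministic FNPW mechanism has expected welfare at most $2^{(6+o(1))\sqrt{\log m}}/\epsilon$. By averaging, every randomized FNPW mechanism obeys the same bound on some profile in the support. Put
\[L=\lceil\sqrt{\log m}\,\rceil,\qquad g=2^L,\qquad K=(2^{10}L^6g^2)^2,\qquad \eta_h=4^{L-h}\quad(0\le h\le L).\]
Note that $m\le g^L$.

{\em The distribution.}
First place a bid $s(e,\eta_L)=s(e,1)$ on every item. Then run stages $i=L,L-1,\ldots,1$. Let $U_i$ be the set of items that carry a single-item bid of value $\eta_i$ when stage $i$ begins. Skip the stage if $U_i$ is empty. Call a pair $(h,\alpha)$ {\em admissible} for stage $i$ if $1\le h\le i$, the number $\alpha$ is a power of $4$, and
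\[Kg^{2(i-h)}/4\le\alpha\le g^i .\]
The round associated with this pair has parameters
\[U=U_i,\qquad \eta=\eta_h,\qquad t=2,\qquad M=4g\sqrt\alpha,\qquad r=\lceil3g^i/\alpha\rceil .\]
Its blockers have value $\Lambda=4\eta_h=\eta_{h-1}$. A {\em sweep} adds one independent round for each admissible pair, and stage $i$ consists of $8L^3$ independent sweeps. Let $N_i$ be the profile of the bids added in stage $i$, and let $N$ consist of all the bids. Stage $i$ creates blockers only of values $\eta_0,\ldots,\eta_{i-1}$. So every single-item bid of value $\eta_i$ is placed before stage $i$.

{\em Counting the bids.}
Since $r\le4g^i/\alpha$, the round for $(h,\alpha)$ has
\[4Mr\le64g^{i+1}/\sqrt\alpha\le128g^{h+1}/\sqrt K=g^{h-1}/(8L^6)\]
blockers. There are at most $L^2$ possible values of $\alpha$. Over all stages and sweeps, there are thus at most $8L^6$ rounds with a given $h$, and at most $g^{h-1}$ blockers of value $\eta_{h-1}$. Therefore $|U_i|\le g^i$ for all $i$, at most one blocker has value $\eta_0$, and there are at most $16L^7$ key bids.

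{\em The effect of a stage.}
Fix a deterministic FNPW mechanism and a stage $i$, and condition on the earlier stages. With $U=U_i$, we claim that
\begin{equation}\label{eq:stage}
\E\,|A(\eta_i,N_i)|\le K+1 .
\end{equation}
Let $O$ consist of the bids added in stage $i$ before a given sweep. Put $a_h=|A(\eta_h,O)|$, so that $g^i\ge a_0\ge a_1\ge\cdots\ge a_i$. Define $\Phi=a_1a_2\cdots a_i$ if $a_i>K$, and $\Phi=0$ otherwise. Adding bids never increases any $a_h$, so $\Phi$ stays zero once it is zero.

Suppose $a_i>K$. Choose $h\in\{0,\ldots,i\}$ to maximize $a_hg^{2h}$. Then $a_h>Kg^{2(i-h)}$. This excludes $h=0$, since $a_0\le g^i$. By maximality, $a_{h-1}\le g^2a_h$. Let $\alpha$ be the power of $4$ with $\alpha\le a_h<4\alpha$. The pair $(h,\alpha)$ is admissible, and its round satisfies
\[M^2=16g^2\alpha\ge4a_{h-1},\qquad 4(1-a_h/|U_i|)^r\le4\exp(-3)<1/4 .\]
By Lemma~\ref{lem:round}, this round alone reduces $a_h$ to at most $\frac{11}{12}a_h$ in expectation. No other factor of $\Phi$ grows, and the rest of the sweep can only lower the factors further. So the expected value of $\Phi$ after the sweep is at most $\frac{11}{12}\Phi$.

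Initially $\Phi\le m^L\le2^{L^3}$. Since $(11/12)^8<1/2$, we have $\E\Phi\le1$ at the end of the stage. We always have $a_i\le K+\Phi$, and (\ref{eq:stage}) follows.

{\em The welfare.}
Let $i\ge1$. In $N$, a single-item bid of value $\eta_i$ faces a profile that contains $N_i$. By Lemma~\ref{lem:item}, it can receive its item only if the item is in $A(\eta_i,N_i)$. Each item is sold at most once, so by (\ref{eq:stage}) at most $K+1$ such bids receive their items in expectation. Every single-item bid has value at most $4^L$, and every key bid has value at most $(1+1/\epsilon)4^L$. The expected welfare is therefore at most
\[4^L\big(L(K+1)+1+16L^7(1+1/\epsilon)\big)=O\big(L^{13}\,2^{6L}/\epsilon\big).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
We may assume $v(S)>\chi(S,O)$. Then $S\neq\emptyset$ and $\chi(S,O)<P\rho$. So $S$ is covered by the set $T$ of lots that meet it, and $\chi(S,O)=\pi(T,O)$. If $|T|=1$ we are done. Otherwise, let $\ell$ be the highest level in $T$. The reserve prices in $T$ sum to at least $2^{\max\{\ell,1\}}\rho$, and $S\subseteq F_\ell$. Hence $v$ is $\ell$-large.

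Suppose $T$ has exactly one lot $b$ of level $\ell$. Then $\ell\ge1$, and (a) gives $v(S)\le v(b)+\rho$. Since $\ext$ is monotone in $T$, we also have $\pi(T,O)\ge\pi(\{b\},O)+\rho$. So $b$ is at least as good as $S$.

Suppose $T$ has at least two lots of level $\ell$. Then $2^{\ell+1}\rho\le\pi(T,O)<P\rho$, so $\ell\le D-2$. Only large bids have positive weight on lots of level at least $1$. An optimal matching for $O$ therefore uses at most $\kappa$ lots of level $\ell+1$. By (b), it leaves unused some lot $b$ of that level with $v(b)\ge v(F_\ell)\ge v(S)$. For this lot, $\ext(\{b\},O)=0$ and $\pi(\{b\},O)=2^{\ell+1}\rho\le\pi(T,O)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fnpw}]
We use the classical fact that, for fixed weights, the maximum weight of a bipartite matching is a submodular function of the set of available vertices on one side~\cite{Sha,LLN}. Thus $W(\cdot,O)$ is submodular. The two computations below that use this fact are the known arguments for VCG~\cite{LLN,GC}.

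{\em The allocation.}
Let $N$ be the profile. If $V(N)=0$, allocate nothing. Otherwise let $\rho$ be the base of $N$. Call agent $i$ {\em live} if $v_i(G)>\rho$ and, in addition, either $V(N-i)\le\rho$ or $N-i$ is calm.

An agent who is not live faces a profile with base $\rho$. Either $v_i(G)\le\rho$, or every nonempty bundle costs her $P\rho\ge v_i(G)$. In both cases the empty bundle is optimal, and she receives it. If exactly one agent is live, she receives any optimal bundle.

Suppose at least two agents are live. Then for every live $i$, the profile $N-i$ has base $\rho$ and is calm. Every agent belongs to such a profile, so every agent is regular. Take an optimal matching for $N$, and give each live agent her matched lot, if she has one. For every lot $b$,
\[v_i(b)-\pi(\{b\},N-i)=v_i(b)-\rho_b+W(\B-b,N-i)-W(\B,N-i)\le W(\B,N)-W(\B,N-i).\]
The right side is nonnegative. It is zero if $i$ is unmatched, and equality holds if $i$ is matched to $b$. In the latter case $\pi(\{b\},N-i)\le v_i(b)\le P\rho$, so the price of $b$ is exactly $\pi(\{b\},N-i)$. By Lemma~\ref{lem:one}, every live agent receives an optimal bundle.

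Each agent pays the price of her bundle. The mechanism is then anonymous, individually rational and pay-only.

{\em Prices increase with agents.}
Let $O\subseteq O'$. We show that $\chi(S,O)\le\chi(S,O')$, and may assume $S\ne\emptyset$ and $V(O)>0$. Let $\rho\le\rho'$ be the two bases. If $\rho<\rho'$, then $\chi(S,O)\le P\rho\le\rho'\le\chi(S,O')$. If $\rho=\rho'$ and $O'$ is not calm, then $\chi(S,O')=P\rho\ge\chi(S,O)$.

In the remaining case both profiles are calm, and it suffices to compare $\ext$. Write $f=W(\cdot,O)$. In an optimal matching of $O'$ to $\B-T$, let the bids of $O'-O$ receive the set of lots $T'$, with total weight $\omega$. Then $W(\B-T,O')=f(\B-T-T')+\omega$ and $W(\B,O')\ge f(\B-T')+\omega$. By submodularity,
\[\ext(T,O')\ge f(\B-T')-f(\B-T'-T)\ge f(\B)-f(\B-T)=\ext(T,O).\]

{\em Splitting does not lower the price.}
Let $Y$ be a set of bids in $N$ that receive nonempty bundles $B_i$, and put $O=N-Y$. We show that
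\begin{equation}\label{eq:nsa}
\sum_{i\in Y}\chi(B_i,N-i)\ge\chi\Big(\bigcup_{i\in Y}B_i,\ O\Big).
\end{equation}
This is trivial if $|Y|\le1$. Otherwise at least two agents are live. So each $B_i$ is a lot $b_i$ from the optimal matching, and costs $\pi(\{b_i\},N-i)\ge\rho$, where $\rho$ is the base of $N$. If $V(O)\le\rho$, then all prices against $O$ are at most $\rho$, and (\ref{eq:nsa}) holds.

If $V(O)>\rho$, then $O$ has base $\rho$, and it is calm because $O\subseteq N-i$ for $i\in Y$. Put $f=W(\cdot,O)$, $T=\{b_i:i\in Y\}$ and $C=\B-T$. Let $\omega_i$ be the total weight of the matched pairs of $Y-i$. By optimality of the matching, $W(\B-b_i,N-i)=f(C)+\omega_i$. Also $W(\B,N-i)\ge f(C+b_i)+\omega_i$. By submodularity,
\[\sum_{i\in Y}\ext(\{b_i\},N-i)\ge\sum_{i\in Y}\big(f(C+b_i)-f(C)\big)\ge f(\B)-f(C)=\ext(T,O).\]
Adding the reserve prices gives (\ref{eq:nsa}).

Finally, consider a manipulator who faces a profile $O_0$. Let $N$ be the profile of all bids, and let $Y$ be the winning bids that she keeps. Then $O_0\subseteq N-Y$. By (\ref{eq:nsa}) and the monotonicity of prices in the agents, she pays at least $\chi(\bigcup_{i\in Y}B_i,O_0)$. One truthful bid gets her an optimal bundle at the prices $\chi(\cdot,O_0)$, so she does not gain.
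\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mech}]
The random choices do not depend on the bids, so the first statement follows from Proposition~\ref{prop:fnpw}. Fix a subadditive profile $N$, and write $V=V(N)$ and $\OPT=\OPT(N)$. We show that one of the two branches has expected welfare at least $P\cdot\OPT/(4m)$, which gives the second statement. The third follows because $\sqrt{226}<16$.

If $\OPT\le4mV/P$, the Set mechanism suffices. So assume $\OPT>4mV/P$. Since $\OPT\le mV$, it is enough to show that the other branch has expected welfare at least $PV/4$.

Let $R(d)$ be a random set that contains each item independently with probability $d$. Let $X(S)$ be the $k$-th largest of the numbers $v(S)$, $v\in N$. This is monotone in $S$. Let $y_\tau$ be the largest $y$ such that $\Pr[X(R(d_\tau))\ge y]\ge1/2$. Then $y_\tau\le V$ and $\Pr[X(R(d_\tau))>y_\tau]<1/2$. For $\tau\ge1$ we also have
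\begin{equation}\label{eq:tail}
\Pr[X(R(d_{\tau-1}))>y_\tau]\le1/\Delta .
\end{equation}
This is the usual threshold argument~\cite{BT}: $R(d_\tau)$ can be coupled to contain the union of $\Delta$ independent copies of $R(d_{\tau-1})$, and $1-(1-1/\Delta)^\Delta>1/2$.

{\em Step 1: $y_0\ge2V/P$.}
In an optimal allocation $(S_j)$, the agents with $v_j(S_j)\le2V|S_j|/P$ contribute at most $2mV/P$. The others contribute more than $2mV/P$, so there are more than $2m/P$ of them. (In particular, $N$ has at least $k$ agents.) By subadditivity, each of them has an item in her own bundle that she values at $2V/P$ or more. These items are distinct. Since $m\ge P^{226D}$, the number of them in $R(d_0)$ is binomial with mean at least $2mP^{-225D-1}\ge2k$. By Chebyshev's inequality, it is at least $k$ with probability at least $1/2$.

{\em Step 2: a scale at which values grow slowly.}
Let $\sigma^*$ maximize $y_\tau2^{-\tau/8}$ over $0\le\tau\le9D$. Then $2^{\sigma^*/8}\le y_{\sigma^*}/y_0\le P/2$, so $\sigma^*\le8(D-1)$. Let $\rho$ be the integer power of $\sqrt2$ in the interval $[y_{\sigma^*}/\sqrt2,\ y_{\sigma^*})$. Since $2V/P\le y_{\sigma^*}\le V$, we have $\rho<V\le P\rho$.

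With probability $1/(16D^2)$, the mechanism chooses $\sigma=\sigma^*$ and a grid that contains $\rho$. We condition on this event until the last line of the proof. Then $\rho$ is the base of $N$. By the choice of $\sigma^*$, for $0\le\ell\le D-1$,
\begin{equation}\label{eq:slow}
y_{\sigma+\ell+3}\le2^{(\ell+3)/8}y_\sigma\le2^{(\ell+7)/8}\rho\le2^{\max\{\ell,1\}}\rho .
\end{equation}

{\em Step 3: $N$ is calm with probability at least $3/4$.}
Say that level $\ell$ {\em fails} if at least $k$ agents are $\ell$-large, or some $\ell$-large agent violates (a) or (b) for this $\ell$. If no level fails, then $N$ is calm, because $Dk\le\kappa$.

Fix $\ell$ and put $d=d_{\sigma+\ell+2}$. Failure of level $\ell$ depends only on the lots of level at most $\ell+1$, which we generate as follows. Give each item an independent uniform position in $[0,1)$, and identify an interval with the set of items positioned in it. The lots of level at most $\ell$ are consecutive intervals of the required lengths, starting at $0$. If $\ell\le D-2$, put $F'=[0,q_{\ell+1})$, and let the lots of level $\ell+1$ be the $Q$ intervals of length $q_{\ell+1}$ that follow $F'$. By (\ref{eq:dens}), $F_\ell\subseteq F'$. All these intervals lie in $R=[0,d)$, since $(Q+1)H\le\Delta$. The item set $R$ is distributed as $R(d)$ and is independent of $h_0,\ldots,h_{D-1}$.

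Call an agent a {\em candidate} if $v(R)>2^{\max\{\ell,1\}}\rho$. Every $\ell$-large agent is a candidate. By (\ref{eq:tail}) and (\ref{eq:slow}), the probability that there are $k$ or more candidates is at most $1/\Delta$. Condition on an item set $R$ with fewer than $k$ candidates. The positions of its items are then independent and uniform in $[0,d)$. Fix a candidate $v$.

For (a), let $\ell\ge1$ and let $b$ be a lot of level $\ell$. Let $\phi(x)$ be the expected value under $v$ of a fixed subset of $[0,d)$ of measure $x$. The function $\phi$ is nondecreasing, with values in $[0,V]$. Put $z=d_{\sigma+\ell}$. The lot $b$ has measure $h_\ell z$, and $F_{\ell-1}$ has measure at most $z$ by (\ref{eq:dens}). Hence
\[\E[v(b\cup F_{\ell-1})-v(b)]\le\frac1H\sum_{h=1}^H\big(\phi((h+1)z)-\phi(hz)\big)\le\frac VH\le\frac{P\rho}H .\]
By Markov's inequality, the inequality in (a) fails for $v$ and $b$ with probability at most $P/H$.

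For (b), let $\ell\le D-2$. The set $F'$ and the $Q$ lots of level $\ell+1$ are exchangeable. If (b) fails for $v$, then at most $\kappa$ of these lots have value at least $v(F')$. In any list of $Q+1$ numbers, at most $\kappa+1$ entries are matched or exceeded by at most $\kappa$ other entries. So (b) fails for $v$ with probability at most $(\kappa+1)/(Q+1)$.

Altogether, level $\ell$ fails with probability at most
\[\frac1\Delta+\frac{kQP}H+\frac{k(\kappa+1)}{Q+1}\le\frac4{P^2}.\]
The sum over all levels is at most $4D/P^2\le1/4$.

{\em Step 4: the welfare.}
Call a lot $b$ of level $0$ {\em popular} if $X(b)>\rho$. Since $q_0\ge d_\sigma$ and $y_\sigma>\rho$, each lot of level $0$ is popular with probability at least $1/2$. Let $Z$ be the number of popular lots among the first $k$ lots of level $0$.

Suppose $N$ is calm and $Z\ge1$. Then at least two agents have $v(G)>\rho$, so all such agents are live, and the whole optimal matching is carried out. If every popular lot is matched, there are at least $Z$ winners. If some popular lot is unmatched, then by optimality all agents with positive weight on it are matched, so there are at least $k\ge Z$ winners. Each winner values her lot at more than $\rho$.

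By Step 3, the conditional expected welfare is therefore at least $\rho(k/2-k/4)\ge P^2V/4$. Removing the conditioning of Step 2, the expected welfare of this branch is at least $P^2V/(64D^2)\ge PV/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eps}]
Increasing $\epsilon$ by a factor less than $2$, we may assume that $1/\epsilon$ is a power of $2$. We use the auction for fixed lots with the following changes. Put $P=1/\epsilon$, make every item a lot of level $0$, and declare all types in $\V_\epsilon$ regular and all profiles calm. Choose $\xi$ uniformly from $\{0,\ldots,\log P-1\}$.

If $v\in\V_\epsilon$ and $v(G)\le P\rho$, then every nonempty $S$ contains an item $e$ with $v(S)\le(1+\epsilon)v(\{e\})\le v(\{e\})+\rho$. Each additional item raises $\pi$ by at least $\rho$, so the conclusion of Lemma~\ref{lem:one} holds. The proof of Proposition~\ref{prop:fnpw} uses the levels, regularity and calmness only through that lemma and the fact that calmness passes to subprofiles with the same base. So the modified auction is FNPW on $\V_\epsilon$.

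Run this auction or the Set mechanism, each with probability $1/2$. If $\OPT\le6\epsilon mV$, the Set mechanism obtains at least $\OPT/(6\epsilon m)$. Otherwise, with probability $1/\log P\ge1/\log m$, the base $\rho$ lies in $[\epsilon V,2\epsilon V)$. In that event $m\rho<\OPT/3$. Also $V<\OPT/6$, since $\epsilon m\ge1$. Hence $\OPT>V+m\rho$, so at least two agents have $v(G)>\rho$, and the optimal matching is carried out. Giving each agent the best item of her bundle in an optimal allocation shows that this matching has weight at least $\OPT/(1+\epsilon)-m\rho\ge\OPT/3$. The welfare is at least this weight, and the proposition follows.
\end{proof}

\end{document}
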